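# Submodular Surrogates from Value Queries and Their Optimal Distortion

Claude

*Autonomous unpublished manuscript*

**Abstract.** A set function is $\delta$-approximate submodular if its marginal gains are within a factor $1\pm\delta$ of those of some non-decreasing submodular function. The definition promises a submodular surrogate but does not supply one. We ask how good a surrogate can be if each of its values must be computed from polynomially many queries to the objective. On $N$ elements, we show that the optimal multiplicative distortion is $1+\sqrt{\delta N}$, up to logarithmic factors. If the promised surrogate has curvature $\alpha$, it is the smaller of this quantity and $1/(1-\alpha)$. In particular, for every fixed $\delta>0$ the best computable surrogate can be off by $N^{1/2-o(1)}$, and constant distortion requires $2^{N/\mathrm{polylog}\,N}$ queries. The lower bound persists if the task is only to reduce $\delta$ by a factor of order $\log^2N$. In contrast, for $\delta=o(1/N)$ a deterministic construction has distortion $1+o(1)$.

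**Keywords:** approximate submodularity, region of submodularity, local filters, query complexity, curvature

## 1 Introduction

Many objectives in sensor selection and experimental design are not submodular. Gupta, Pequito and Bogdan (2018) proposed to study such an objective $f$ through a submodular function whose marginal gains match those of $f$ within $1\pm\delta$. They called the set of these surrogates the *region of submodularity* (ROS), and suggested choosing one of small curvature. Their examples come from matrix inequalities. For instance, the log-determinant of a Gramian is a surrogate for the negative trace of its inverse. They named the query setting as a direction for further work.

A general way of producing surrogates would be valuable. Algorithms for submodular functions are now extended to nearly submodular ones by reopening their proofs, one at a time. A surrogate oracle would extend all of them at once. This raises three questions.

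- If the ROS of $f$ is known to be non-empty, can one of its members be evaluated using queries to $f$?
- If not, how close to $f$ can an efficiently evaluated submodular function be?
- Does it help to ask only for a function that is closer to submodular than $f$ is?

Known lower bounds for learning do not answer these questions, because our algorithm keeps access to $f$ after seeing the set to be evaluated. Hardness of maximization under a cardinality constraint does not answer them either, because the greedy algorithm already works well on this class.

**Main contributions.**

**A lower bound.** Every polynomial-query surrogate has worst-case distortion $\Omega(\sqrt{\delta N}/\log^{3/2}N)$ (Theorem 3). This holds although a surrogate with distortion $1+O(\delta)$ exists for every input.

**Matching constructions.** We give a polynomial-time surrogate with distortion $O(\log N+\sqrt{\delta N\log N})$ (Theorem 2). For $\delta\le 1/(12N)$ we give a deterministic one with distortion $1+O(\delta N)$ (Theorem 1).

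**No cheaper partial repair.** The lower bound also applies when the output need only be $\delta'$-approximate submodular, with $\delta'$ of order $\delta/\log^2N$. Up to logarithmic factors, this small improvement costs as much as exact submodularity.

## 2 Preliminaries

Let $\Omega=\{1,\dots,N\}$ with $N\ge2$, and write $\ell=\lceil\log_2N\rceil$ and $[b]=\{1,\dots,b\}$. For a vector $x$, write $x(S)=\sum_{a\in S}x_a$. Objectives are non-decreasing and satisfy $f(\emptyset)=0$. For distinct $a,b\notin S$, put
$$f_S(a)=f(S\cup\{a\})-f(S),\qquad \nabla_{ab}f(S)=f_{S\cup\{b\}}(a)-f_S(a).$$
The quantity $\nabla_{ab}f(S)$ is symmetric in $a$ and $b$. A function is submodular exactly when all these quantities are non-positive.

**Definition 1** (Gupta et al., 2018). A function $f$ is *$\delta$-approximate submodular* if some non-decreasing submodular $g$ satisfies
$$(1-\delta)\,g_S(a)\le f_S(a)\le(1+\delta)\,g_S(a)\qquad\text{for all } S\text{ and } a\notin S. \tag{1}$$
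The set of such $g$ is $\mathrm{ROS}(f,\delta)$.

Let $\mathcal F(N,\delta,\alpha)$ be the class of objectives for which some $g\in \mathrm{ROS}(f,\delta)$ has total curvature at most $\alpha$, meaning $g_S(a)\ge(1-\alpha)g_\emptyset(a)$ for all $S$ and $a\notin S$. The value $\alpha=1$ imposes no restriction.

We assume $0<\delta\le1/3$ throughout, and put $K=\frac{1+\delta}{1-\delta}\le2$ and $\varepsilon=K-1\le3\delta$. From (1),
$$f_T(a)\le K f_S(a)\qquad\text{whenever } S\subseteq T,\ a\notin T. \tag{2}$$
In particular $\nabla_{ab}f(S)\le\varepsilon f_S(a)$. The *chain vector* of a set $L$ has entries $x_a=f_{L\cap[a-1]}(a)$ for $a\in L$, and is zero elsewhere.

**Lemma 1.** *Let an objective $f$ satisfy (2).*

*(a) If $S\subseteq T$ and $Q\cap T=\emptyset$, then $f(T\cup Q)-f(T)\le K\,(f(S\cup Q)-f(S))$.*

*(b) The chain vector of $L$ satisfies $x(L)=f(L)$ and $x(S)\le Kf(S\cap L)$ for all $S$. Hence $f(L)\le K\sum_{a\in L}f(\{a\})$.*

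*(c) For $\theta\ge0$, the function $\min\{f,\theta\}$ also satisfies (2).*

*Proof.* For (a), add the elements of $Q$ one at a time. For (b), sum $x_a\le Kf_{S\cap L\cap[a-1]}(a)$ over $a\in S\cap L$. For (c), the marginal gain is $\min\{f_S(a),(\theta-f(S))_+\}$, and the second entry is non-increasing in $S$. ∎

Our model follows the local filters of Saks and Seshadhri (2010).

**Definition 2.** A *filter* is an algorithm that knows $N,\delta,\alpha$ and has a random seed. On input $S$, it makes at most $q$ adaptive value queries to $f$ and returns a number $\hat f(S)$. The same seed is used for all $S$. The filter has *distortion $D$* and *success probability $s$* if, for every $f\in\mathcal F(N,\delta,\alpha)$, with probability at least $s$ the function $\hat f$ is non-decreasing, submodular, and satisfies
$$f(S)\le \hat f(S)\le D\,f(S)\qquad\text{for all }S.$$

A preprocessing or learning phase can be repeated in every call, so the definition covers it. Our lower bound holds for a more permissive notion, which also covers surrogates whose values are only estimated by sampling.

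**Definition 3.** Let $\delta'=\delta/(2000\,\ell^2)$. A *weak filter* is defined in the same way, except that it succeeds whenever some $\delta'$-approximate submodular $h$ satisfies $f\le h\le Df$ and $|\hat f-h|\le N^{-3}h$.

## 3 Results

We first construct filters, and then show that they are optimal up to logarithmic factors.

### 3.1 Constructing a surrogate

Both constructions begin by ordering the ground set.

> **Algorithm 1: Ordering**
>
> Initialize $L=\Omega$ and $y=0\in\mathbb R^\Omega$. While $f(L)>0$:
> 1. Compute the chain vector $x$ of $L$.
> 2. Find the least $t\ge0$ such that $y_b+tx_b\ge f(L)$ for some $b\in L$.
> 3. Set $y\leftarrow y+tx$, give $b$ the position $|L|$, and remove $b$ from $L$.
>
> Give the remaining elements the positions $1,\dots,|L|$ in any order.

**Lemma 2.** *Algorithm 1 makes $O(N^2)$ queries. After the elements are renamed by their positions,*
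$$\sum_{b\in S}f([b])\le KN\,f(S)\qquad\text{for all }S. \tag{3}$$

*Proof.* Step 2 is well defined because $x(L)=f(L)>0$. At termination $y_b\ge f([b])$ for every $b$. By Lemma 1(b), $y(S)\le Kf(S)\sum t$, where the sum is over all iterations. It remains to show that $\sum t\le N$.

Consider the potential
$$|\Omega\setminus L|+\sum_{a\in L}\min\{1,\ y_a/f(L)\},$$
taken to be $N$ when $f(L)=0$. It starts at $0$ and never exceeds $N$. If $t>0$, no coordinate in $L$ passes $f(L)$ during the update of $y$, so the potential grows by $t\,x(L)/f(L)=t$. Removing $b$ does not decrease it, since $b$ still contributes $1$ and $f(L)$ does not increase. ∎

From now on the filters use this order.

**Theorem 1.** *If $\delta\le1/(12N)$, there is a deterministic filter with $O(N^2)$ queries and distortion $1+36\,\delta N$.*

*Proof.* Let $\lambda=12\delta$, so that $\lambda N\le1$. Define
$$\hat f=f+\lambda\sum_{b\in\Omega}\psi_b,\qquad \psi_b(S)=\begin{cases}f([b]),&b\in S,\\ f(S\cap[b]),&b\notin S.\end{cases}$$
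Each $\psi_b$ is non-negative and non-decreasing. By (3), $\sum_b\psi_b(S)\le 3Nf(S)$, which gives the distortion.

For submodularity, fix $a<b$ outside $S$ and put $m=f_{S\cap[b]}(a)$. Then $\nabla_{ab}\psi_b(S)=-m$. For $c<b$, the function $\psi_c$ does not depend on $b$. For $c>b$, the value $\nabla_{ab}\psi_c(S)$ is either zero or
$$\nabla_{ab}f(S\cap[c])\le\varepsilon f_{S\cap[c]}(a)\le\varepsilon Km.$$
Likewise $\nabla_{ab}f(S)\le\varepsilon Km$. Since $\varepsilon K\le6\delta$,
$$\nabla_{ab}\hat f(S)\le m\,\big(\varepsilon K(1+\lambda N)-\lambda\big)\le0.\qquad∎$$

**Theorem 2.** *For every $\delta\le1/3$ there is a filter with polynomially many queries and arithmetic operations, success probability $1-2^{-N}$, and distortion*
$$O\!\left(\min\left\{\log N+\sqrt{\delta N\log N},\ \frac1{1-\alpha}\right\}\right).$$

*Proof (sketch).* Evaluate $f$ on a random subset that keeps each element with probability $p$. This multiplies marginal gains by $p$ and violations of submodularity by $p^2$. It therefore reduces the relative violation from $\varepsilon$ to $\varepsilon p$, at a cost of $1/p$ in distortion. At each value scale, a geometric discount removes the remaining violation. By (3), the discounts cost about $\varepsilon pN$ in total. Balancing the two costs gives the square root. Appendix A has the full proof. ∎

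### 3.2 Distortion lower bound

**Theorem 3.** *There is an absolute constant $C$ such that every weak filter with $q\ge1$ queries and success probability $1-N^{-2}$ has distortion*
$$D\ \ge\ \frac1C\min\left\{\frac{\sqrt{\delta N}}{\log N\,\sqrt{\log(qN)}},\ \frac1{1-\alpha}\right\}. \tag{4}$$
*If the success probability is only $1/2$, then*
$$D\ \ge\ \frac1C\min\left\{\frac{\delta^{3/2}\sqrt N}{\log^3N\,\sqrt{\log(qN)}},\ \frac1{1-\alpha}\right\}. \tag{5}$$
*No limit on computation is assumed.*

*Proof (sketch).* Start from submodular functions that resemble $\min\{k,|S|\}$ except near one hidden set $X$, whose value is smaller. We build a $\delta$-approximate submodular function with four hidden sets, $A$, $B$, $A\cap B$ and $A\cup B$. A filter called on any one of them cannot find the other three. Its answer thus depends only on that set and on a parameter that controls the set's value.

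The four answers must obey the submodular inequality. Consequently, the average answer cannot increase in expectation along a random walk that moves from a set to a union or an intersection. Meanwhile, the error allowed by (1) lets us raise the true value slightly at each move to an intersection.

Over $T$ moves, the size of the set fluctuates by about $\sqrt T$ steps, while the gains in value accumulate. The true value can therefore grow by a factor of almost $\sqrt{\delta N}$ before the size leaves its range, and the filter's answer cannot follow. Every move is tested on its own instance, so the accumulated error never appears in a single objective. Appendix B has the full proof. ∎

Theorems 2 and 3 show that, with polynomially many queries and success probability $1-N^{-2}$, the optimal distortion is
$$\min\left\{1+\sqrt{\delta N},\ \frac1{1-\alpha}\right\}$$
up to logarithmic factors. Table 1 lists the main regimes.

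| Approximation error | Distortion that exists | Distortion with polynomially many queries |
|---|---|---|
| $\delta=o(1/N)$ | $1+o(1)$ | $1+o(1)$ |
| $\delta=N^{-s}$, $0<s<1$ | $1+o(1)$ | $N^{(1-s)/2\pm o(1)}$ |
| $\delta$ fixed | $1+O(\delta)$ | $N^{1/2\pm o(1)}$ |

*Table 1: Existing and computable surrogates for $\alpha=1$.*

## 4 Applications

### 4.1 Choosing a member of the ROS

After all $2^N$ values of $f$ have been queried, a member of the ROS can be found by linear programming. The next result shows that the exponent cannot be improved by much.

**Corollary 1.** *Fix $0<\delta\le1/3$ and $\delta\le\delta''<1$. Suppose that, for every $f\in\mathcal F(N,\delta,1)$, a $q$-query algorithm implements a member of $\mathrm{ROS}(f,\delta'')$ with probability at least $1/2$. Then $q\ge 2^{\Omega(N/\log^6N)}$.*

*Proof.* If the algorithm implements $g$, then $(1+\delta'')(g-g(\emptyset))$ is a filter with $2q$ queries and distortion $(1+\delta'')/(1-\delta'')$. Apply (5). ∎

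Thus structural arguments, such as the matrix inequalities behind the log-determinant surrogate, cannot be replaced by a general query procedure.

### 4.2 Reusing algorithms for submodular functions

Suppose a value-query algorithm maximizes or minimizes non-decreasing submodular functions over some family of sets, within a factor $r$. Running it on $\hat f$ gives a factor $rD$ for $f$. By Theorem 1, every such guarantee extends to $\delta$-approximate submodular functions with a loss of $1+o(1)$ when $\delta=o(1/N)$.

For larger $\delta$, one might hope for a filter that at least does no harm when its input happens to be submodular. This also fails.

**Corollary 2.** *Consider a $q$-query algorithm with the following two guarantees, each holding with probability $1-N^{-2}$. For every $f\in\mathcal F(N,\delta,\alpha)$, its output is non-decreasing and submodular. For every exactly submodular $f$ in that class, $f\le\hat f\le Df$. Then $D$ satisfies (4).*

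The proof is in Appendix B.5.

## 5 Related Work

Condition (2) goes back to Lehmann, Lehmann and Nisan (2006). The submodularity ratio of Das and Kempe (2011), combined with curvature by Bian et al. (2017), gives guarantees for the greedy algorithm without an explicit surrogate. Horel and Singer (2016) assume closeness in values rather than in marginal gains. In their model maximization itself is hard, which already excludes good filters.

The closest earlier work is that of Chierichetti, Dasgupta and Kumar (2020). For functions that violate submodularity by an additive $\epsilon$, they give a filter with additive error $O(\epsilon N^2)$. It adds a concave function of $|S|$, a device also used by Iyer and Bilmes (2012). Our filters likewise add a strictly submodular correction, but it must remain small wherever $f$ is small. Their lower bounds show that a close surrogate may not exist. In Theorem 3 one always exists, and the obstacle is evaluating it.

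Goemans et al. (2009) learn a non-decreasing submodular function everywhere within a factor $O(\sqrt N\log N)$. They, and Svitkina and Fleischer (2008), prove nearly matching lower bounds. Our functions with one hidden set come from these papers. Combining several hidden sets by a minimum follows Edmonds (1970) and Balcan and Harvey (2011). For fixed $\delta$, Theorem 3 shows that keeping the oracle does not improve on the learning exponent $1/2$. The modular approximation under bounded curvature is standard; see Iyer, Jegelka and Bilmes (2013).

Filters were introduced by Ailon et al. (2008), and their local form by Saks and Seshadhri (2010). Awasthi et al. (2012) prove lower bounds for local filters of monotone and Lipschitz functions. Long chains of submodular inequalities on a single function appear in Seshadhri and Vondrák (2014). Our chain instead passes through different objectives, which are linked only by what the filter can see.

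## 6 Conclusion

We have determined, up to logarithmic factors, the cost of converting approximate submodularity into submodularity with value queries. The cost vanishes for $\delta=o(1/N)$ and grows as $\sqrt{\delta N}$ beyond $1/N$.

A factor of order $\log^2N$ remains between the bounds. The dependence on $\delta$ in (5) may not be optimal. Our lower bound also does not cover algorithms that remember earlier calls and choose the surrogate in response to them. Whether memory helps is a natural next question.

---

Appendix A proves Theorem 2. Appendix B proves Theorem 3 and Corollary 2. The two appendices use their auxiliary symbols independently.

## Appendix A. Proof of Theorem 2

If $\alpha<1$, then (1) gives $f_S(a)\ge(1-\alpha)f(\{a\})/K$. Together with Lemma 1(b), this shows that the modular function $K\sum_{a\in S}f(\{a\})$ has distortion at most $4/(1-\alpha)$. It remains to prove the other bound.

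### A.1 The filter

Order the elements as in Lemma 2, and put
$$p=\min\Big\{1,\sqrt{\ell/(\delta N)}\Big\},\qquad \eta=\varepsilon p+1/N .$$
Let $\Theta$ consist of the numbers $2^i$, $i\in\mathbb Z$, that lie in $(f(\{a\})/2,\ 2Nf(\{a\})]$ for some $a$. Then $|\Theta|=O(N\ell)$. For $\theta\in\Theta$, let $L_\theta=\{b: f([b])\le\theta/2\}$. This set is a prefix, so $f(L_\theta)\le\theta/2$.

The seed consists of $s=C_0N^5$ independent sets $Z_1,\dots,Z_s$, where $C_0$ is a large constant. Each contains every element independently with probability $p$. Define
$$h^\theta(S)=\min\{p\theta,\ f(S\setminus L_\theta)\},\qquad H^\theta(S)=\frac1s\sum_{i=1}^s h^\theta(S\cap Z_i),$$
$$G^\theta(S)=2p\theta-\big(2p\theta-H^\theta(S)\big)(1+\eta)^{-|S\setminus L_\theta|},$$
$$\hat f(S)=\frac{20}{p}\Big(\max_{a\in S}f(\{a\})+\sum_{\theta\in\Theta}G^\theta(S)\Big).$$
The maximum over the empty set is $0$. This function is computable in polynomial time. It is non-decreasing, because both factors in the product defining $G^\theta$ are non-negative and non-increasing.

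### A.2 Two properties of the sample

With probability at least $1-2^{-N}$, the following hold for all $\theta\in\Theta$, all $S$, and all distinct $a,b\notin S$:

- **(P1)** $\nabla_{ab}H^\theta(S)\le\varepsilon p\,H^\theta_S(a)+p\theta/N^2$.
- **(P2)** If $f(S)\ge\theta$ and $f(\{a\})\le p\theta$ for every $a\in S$, then $H^\theta(S)\ge p\theta/10$.

Write $h=h^\theta$, which satisfies (2) by Lemma 1(c). Let $Z$ be one sample.

For (P1), the contribution of $Z$ to $\nabla_{ab}H^\theta(S)-\varepsilon pH^\theta_S(a)$, before division by $s$, is
$$\xi=\mathbf 1[a,b\in Z]\,\nabla_{ab}h(S\cap Z)-\varepsilon p\,\mathbf 1[a\in Z]\,h_{S\cap Z}(a).$$
By (2),
$$\xi\le\varepsilon\,(\mathbf 1[b\in Z]-p)\,\mathbf 1[a\in Z]\,h_{S\cap Z}(a).$$
The event $b\in Z$ is independent of $Z\cap(S\cup\{a\})$, so $\mathbb E\xi\le0$. Also $\xi\in[-2p\theta,p\theta]$. By Hoeffding's inequality, a given instance of (P1) fails with probability at most $\exp(-2s/(9N^4))$.

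For (P2), let $S'=S\setminus L_\theta$. By Lemma 1(a),
$$\theta\le f(L_\theta\cup S')\le\theta/2+2f(S'),$$
so $f(S')\ge\theta/4$. Let $x$ be the chain vector of $S'$, and put $X_a=\mathbf 1[a\in Z]\,x_a/(2p\theta)$. By Lemma 1(b), these independent variables lie in $[0,1]$, and $h(S\cap Z)\ge p\theta\min\{1,\sum_aX_a\}$. Their means sum to $f(S')/(2\theta)\ge1/8$. Hence
$$\mathbb E\min\Big\{1,\sum_aX_a\Big\}\ge1-\prod_a(1-\mathbb EX_a)\ge1-e^{-1/8}>\tfrac19 .$$
A given instance of (P2) therefore fails with probability at most $\exp(-2s/90^2)$.

There are $O(2^NN^3\ell)$ instances in all, so a union bound proves the claim. Assume (P1) and (P2) from now on.

### A.3 Submodularity

The maximum of the singleton values is a submodular function. The function $G^\theta$ does not depend on elements of $L_\theta$. For $a,b\notin S\cup L_\theta$, put $r=2p\theta-H^\theta(S)\ge p\theta$. Expanding the definition gives
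$$(1+\eta)^{|S\setminus L_\theta|+2}\,\nabla_{ab}G^\theta(S)=\nabla_{ab}H^\theta(S)-\eta\big(H^\theta_S(a)+H^\theta_S(b)\big)-\eta^2r .$$
The right side is non-positive by (P1), since $\eta\ge\varepsilon p$ and $\eta\ge1/N$.

### A.4 Distortion

Since $0\le1-(1+\eta)^{-z}\le\eta z$ for $z\ge0$,
$$H^\theta(S)\le G^\theta(S)\le H^\theta(S)+2p\eta\,\theta\,|S\setminus L_\theta| .$$

For the lower estimate, suppose $f(S)>0$, and let $\theta$ be the power of two with $\theta\le f(S)<2\theta$. If $a\in S$ has the largest singleton value, then $f(\{a\})\le f(S)\le2Nf(\{a\})$, so $\theta\in\Theta$. Either $f(\{a\})>p\theta$ or (P2) applies. In both cases $\hat f(S)\ge2\theta\ge f(S)$.

For the upper estimate, note that $b\notin L_\theta$ means $\theta<2f([b])$. Summing a geometric series and using (3),
$$\sum_{\theta}\theta\,|S\setminus L_\theta|\le4\sum_{b\in S}f([b])\le8Nf(S).$$
By (3) again, $H^\theta(S)=0$ unless $\theta<4Nf(S)$. Since $H^\theta(S)\le\min\{\theta,f(S)\}$, we get $\sum_\theta H^\theta(S)\le(\ell+4)f(S)$. Therefore
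$$\hat f(S)\le20\Big(\frac{\ell+5}{p}+16\,\eta N\Big)f(S)=O\big(\ell+\sqrt{\delta N\ell}\,\big)\,f(S).\qquad∎$$

## Appendix B. Proof of Theorem 3

Fix an integer $1\le M\le N$, and set
$$R=80\lceil125\,\ell^2/\delta\rceil,\qquad T=R^2/80,\qquad c=\lceil6\ln(24\,qN^6)\rceil,$$
$$n=\lfloor N/M\rfloor,\qquad \Delta=\Big\lfloor\sqrt{nc/(32R)}\Big\rfloor,\qquad k=R\Delta .$$

**Proposition 1.** *Suppose that*
$$1\le D\le\min\Big\{\frac{\Delta}{260\,c},\ \frac1{120(1-\alpha)}\Big\}. \tag{6}$$
*Then a weak filter with $q$ queries and distortion $D$ has success probability at most $(1-2/R^2)^M+N^{-4}$.*

Sections B.1–B.4 prove this proposition. Condition (6) implies $n\ge10^6Rc$. We will use the following consequences of this and of the definitions:
$$3R\Delta\le n/2,\qquad k\Delta\le nc/32,\qquad R\le N/10^6,\qquad R\le T,\qquad\delta'\le10/R .$$

### B.1 Functions with one hidden set

Let $\kappa=\delta/(25R)$ and $\zeta=N^{-2}$.

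**Lemma 3.** *There are probability vectors $w(0),\dots,w(T)$, indexed by $0,\dots,\ell$, with*
$$w(0)=(1-\ell\zeta,\zeta,\dots,\zeta),\qquad w(T)=(\zeta,\dots,\zeta,1-\ell\zeta).$$
*Each $w(t+1)$ arises from $w(t)$ by moving a mass $\lambda$ from some index $j$ to $j+1$, where $0\le\lambda\le\kappa\min\{w_j(t),w_{j+1}(t)\}$.*

*Proof.* For $j=0,\dots,\ell-1$ in turn, repeatedly move the mass $\min\{\kappa w_j,\kappa w_{j+1},w_j-\zeta\}$ until $w_j=\zeta$. Each move but the last multiplies $w_{j+1}/w_j$ by at least $1+\kappa\ge2^\kappa$. This ratio stays in $[\zeta,1/\zeta]$, so each $j$ takes at most $5\ell/\kappa$ moves. The total is at most $125R\ell^2/\delta\le T$. Pad the sequence with moves of mass zero. ∎

Let $V$ be a set of $n$ elements, and let $c_i=2^ic$ for $0\le i\le\ell$. For $X\subseteq V$ of size $m\Delta$, with $m$ an integer in $[R,3R]$, define
$$b_i(X)=c_i\,(9R+m),\qquad \rho^X_i(S)=\min\{k,\ |S|,\ |S\setminus X|+b_i(X)\},$$
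$$\varphi^{X,t}=\sum_{i=0}^{\ell}w_i(t)\,\rho_i^X,\qquad \varphi^0(S)=\min\{k,|S|\}.$$
The hidden set has a small value at $t=0$ and a large value at $t=T$:
$$\varphi^{X,0}(X)\le12Rc+\ell\zeta k\le13Rc,\qquad \varphi^{X,T}(X)\ge(1-\ell\zeta)k\ge k/2. \tag{7}$$
The second estimate uses $|X|\ge k$ and $b_\ell(X)\ge N\ge k$.

### B.2 Diamonds

Let $R<m<3R$ and $0\le t<T$. A *diamond of type $(m,t)$* consists of disjoint sets $I,P,Q\subseteq V$ with $|I|=(m-1)\Delta$ and $|P|=|Q|=\Delta$. Its *corners* are
$$I,\qquad A=I\cup P,\qquad B=I\cup Q,\qquad U=I\cup P\cup Q .$$
Let $j$ and $\lambda$ describe the move from $w(t)$ to $w(t+1)$. Define
$$\rho_i=\min\{\rho_i^I,\rho_i^A,\rho_i^B,\rho_i^U\},\qquad \tau(S)=\min\Big\{1,\ \Big(2-\frac{2\,|S\cap(P\cup Q)|}{c_j}\Big)_+\Big\},$$
$$g=\sum_i w_i(t)\,\rho_i,\qquad \pi=(\rho_{j+1}-\rho_j)\,\tau,\qquad f=g+\lambda\pi .$$

**Lemma 4.** *The function $g$ is non-decreasing and submodular, with marginal gains at most $1$. The pair $(f,g)$ satisfies (1).*

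*Proof.* The family $\mathcal L=\{\emptyset,I,A,B,U,V\}$ is closed under union and intersection. Put $b_i(\emptyset)=0$ and $b_i(V)=k$, so that
$$\rho_i(S)=\min_{X\in\mathcal L}\big(|S\setminus X|+b_i(X)\big).$$
The only incomparable pair in $\mathcal L$ is $A,B$. It follows that $b_i(X)+b_i(Y)=b_i(X\cup Y)+b_i(X\cap Y)$ on $\mathcal L$. Checking each element separately gives
$$|S\setminus X|+|S'\setminus Y|\ge|(S\cup S')\setminus(X\cup Y)|+|(S\cap S')\setminus(X\cap Y)| .$$
Taking $X$ and $Y$ to be minimizers for $S$ and $S'$ shows that $\rho_i$ is submodular. It is integer valued, with marginal gains in $\{0,1\}$. The same argument applies to each $\rho_i^X$.

Now let $a\notin S$ and $S^+=S\cup\{a\}$. Write $d_i=\rho_i(S^+)-\rho_i(S)$. Then
$$\pi_S(a)=(d_{j+1}-d_j)\,\tau(S^+)+\big(\rho_{j+1}(S)-\rho_j(S)\big)\big(\tau(S^+)-\tau(S)\big).$$
The first term has absolute value at most $d_j+d_{j+1}$. The second has absolute value at most $12Rc_j\cdot2/c_j=24R$.

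We claim that the second term vanishes unless $d_j=1$. If it is non-zero, then $a\in P\cup Q$ and $|S^+\cap(P\cup Q)|\le c_j$. Hence $\rho_j=\rho_j^I$ at both $S$ and $S^+$. Moreover $\rho_j(S)<\rho_{j+1}(S)\le k$. Since $a\notin I$, adding $a$ raises $\rho^I_j$ by exactly $1$, as claimed.

Thus $|\pi_S(a)|\le25R\,(d_j+d_{j+1})$. By the bound on $\lambda$ in Lemma 3,
$$|\lambda\,\pi_S(a)|\le\delta\,\big(w_j(t)d_j+w_{j+1}(t)d_{j+1}\big)\le\delta\,g_S(a).\qquad∎$$

### B.3 What can be seen from a corner

Put $t_I=t+1$ and $t_A=t_B=t_U=t$.

**Lemma 5.** *Choose a diamond of type $(m,t)$ uniformly at random.*

*(a) For each fixed $S$, we have $f(S)=\varphi^0(S)$ except with probability $e^{-c/6}$.*

*(b) Select one of the four corners and condition on its value $X$. For each $S$, which may depend on $X$, we have $f(S)=\varphi^{X,t_X}(S)$ except with probability $3e^{-c/6}$.*

*Proof.* A hypergeometric variable $Z$ with mean $\nu$ satisfies
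$$\Pr[Z\ge z]\le(e\nu/z)^z\ \ \text{for } z>\nu,\qquad \Pr[Z\le\nu/3]\le e^{-2\nu/9}.$$
These are the Chernoff bounds, which hold for sampling without replacement by Hoeffding (1963, Theorem 4).

(a) Fix $S_0\subseteq S$ of size $\min\{k,|S|\}$. The mean of $|S_0\cap U|$ is at most $3R\Delta k/n\le3Rc/32$. So $|S_0\cap U|\le9Rc$ except with probability $e^{-c/6}$. In that case $\rho_i(S_0)=|S_0|$ for all $i$. Hence $\rho_i(S)=\varphi^0(S)$ for all $i$, and $\pi(S)=0$.

(b) Fix $S_0\subseteq S\setminus X$ of size $\min\{k,|S\setminus X|\}$. Call $P$ and $Q$ the *blocks*, and consider two events:

- **(E1)** $|S_0\cap U|\le c/2$.
- **(E2)** If $|S\cap X|\ge9Rc$, then every block $Y\subseteq X$ has $|S\cap Y|\ge|S\cap X|/(9R)$.

Given $X$, the set $U\setminus X$ is a uniform subset of $V\setminus X$ of a fixed size, at most $2\Delta$. The mean in (E1) is at most $4k\Delta/n\le c/8$. So (E1) fails with probability at most $(e/4)^{c/2}\le e^{-c/6}$.

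A block inside $X$ is a uniform subset of $X$ of size $\Delta$. The mean in (E2) is at least $|S\cap X|/(3R)\ge3c$. So each block fails with probability at most $e^{-2c/3}$.

Assume both events hold. If $|S\setminus X|\ge k$, then $|S\setminus U|\ge k-c/2$. All $\rho_i(S)$ and $\rho_i^X(S)$ then equal $k$, which proves the claim in this case.

Otherwise $S_0=S\setminus X$, so $|S\cap(U\setminus X)|\le c/2$. We show that $\rho_i(S)=\rho_i^X(S)$ for every $i$.

*Case 1: $|S\cap X|<9Rc_i$.* Then $|S\cap U|\le b_i(I)$. Hence $|S\setminus X'|+b_i(X')\ge|S|$ for every corner $X'$, and both sides equal $\varphi^0(S)$.

*Case 2: $|S\cap X|\ge9Rc_i$.* Adding a block $Y$ to a corner $X'$ changes $|S\setminus X'|+b_i(X')$ by $c_i-|S\cap Y|$. This change is non-positive for blocks inside $X$, by (E2). It is positive for blocks outside $X$, by (E1). So $X$ is a minimizing corner.

It remains to evaluate $\pi(S)$. If $X=I$, then $\tau(S)=1$ by (E1), and
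$$f(S)=\varphi^{I,t}(S)+\lambda\big(\rho^I_{j+1}(S)-\rho_j^I(S)\big)=\varphi^{I,t+1}(S).$$
Suppose $X\ne I$. If Case 1 holds for $i=j$, it also holds for $i=j+1$, so $\rho_{j+1}(S)=\rho_j(S)$. If Case 2 holds for $i=j$, a block inside $X$ contains at least $c_j$ elements of $S$, so $\tau(S)=0$. Either way $\pi(S)=0$ and $f(S)=\varphi^{X,t}(S)$. ∎

### B.4 Proof of Proposition 1

**The walk.** Let $\sigma_\pm=(1\pm\delta')/2$. Start at $(m,t)=(2R,0)$. At each step, move to $(m+1,t)$ with probability $\sigma_-$, and to $(m-1,t+1)$ with probability $\sigma_+$. Stop when $t=T$, when $m\in\{R,3R\}$, or after $4T$ steps.

The walk stops with $t=T$ with probability at least $4/5$. To see this, run it for $4T$ steps without stopping. The total drift of $m$ is at most $4T\delta'\le R/2$ in absolute value. By Kolmogorov's inequality, $m$ stays in $(R,3R)$ except with probability $4T/(R/2)^2=1/5$. If it stays there, it makes at least $(4T-R)/2\ge T$ downward steps.

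**The random objective.** Fix disjoint parts $V_1,\dots,V_M\subseteq\Omega$ of size $n$, and let $V_0$ contain the remaining elements. Independently for each $u\in[M]$, run the walk and choose a time uniformly from $\{0,\dots,4T-1\}$.

- If the walk has stopped by that time, let $f_u=\varphi^0$.
- Otherwise, plant in $V_u$ a uniform diamond whose type is the current state, and let $f_u$ be its function.

With $\mu=(1-\alpha)/\alpha$, put
$$F(S)=\sum_{u=1}^Mf_u(S\cap V_u)+|S\cap V_0|+\mu|S|.$$
By Lemma 4, $F$ has a surrogate satisfying (1) whose marginal gains lie in $[\mu,1+\mu]$. Hence $F\in\mathcal F(N,\delta,\alpha)$. Condition (6) gives $\alpha\ge1/2$ and $\mu D\le1/60$.

**Ideal answers.** For $X\subseteq V_u$, the *ideal oracle* $F^{u,X,t}$ is given by the same formula, with $f_u=\varphi^{X,t}$ and with $\varphi^0$ on all other parts. It is exactly submodular.

Fix the filter's seed. Run the filter on input $X$ with this oracle, divide the answer by $k/2$, and clip the result to $[0,1]$. Call the outcome $y_u(X,t)$. This number does not depend on any diamond.

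We say that a diamond of type $(m,t)$ in $V_u$ is *rejected* unless all of the following hold:

- **(T1)** $\sigma_-\,y_u(U,t)+\sigma_+\,y_u(I,t+1)\le\sigma_-\,y_u(A,t)+\sigma_+\,y_u(B,t)+2N^{-3}$.
- **(T2)** If $t=0$, then $y_u(A,0)\le1/4$.
- **(T3)** If $t=T-1$, then $y_u(I,T)\ge3/4$.

**Step 1: for every seed, each part contains a rejected diamond with probability at least $2/R^2$.**

Fix $u$. Let $Y(m,t)$ be the mean of $y_u(X,t)$ over all $X\subseteq V_u$ of size $m\Delta$. Let $r(m,t)$ be the probability that a uniform diamond of type $(m,t)$ is rejected. Each corner of a uniform diamond is a uniform set of its size, and all $y_u$ lie in $[0,1]$. Averaging (T1) therefore gives
$$\sigma_-Y(m+1,t)+\sigma_+Y(m-1,t+1)\le Y(m,t)+2N^{-3}+r(m,t).$$

Let $\Phi$ be the expected sum of $r$ over the states from which the walk takes a step. By (T2), $Y(2R,0)\le1/4+\Phi$. Summing the last inequality along the walk,
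$$\mathbb E\,Y(\text{final state})\le\tfrac14+2\Phi+8TN^{-3}\le0.3+2\Phi .$$
On the other hand, (T3) gives $Y(m-1,T)\ge3/4-r(m,T-1)$. Since the walk reaches $t=T$ with probability at least $4/5$,
$$\mathbb E\,Y(\text{final state})\ge0.6-\Phi .$$
Hence $\Phi\ge1/10$. The probability that $V_u$ contains a rejected diamond is $\Phi/(4T)\ge2/R^2$.

The parts are independent once the seed is fixed. So the probability that no diamond is rejected is at most $(1-2/R^2)^M$.

**Step 2: the real and ideal answers agree except with probability $N^{-4}$.**

Consider one corner of the diamond in $V_u$. Condition on the seed, the type, and the value $X$ of that corner. This determines the queries that the filter makes on input $X$ with oracle $F^{u,X,t_X}$. Add $X$ itself to this list.

By Lemma 5, $F$ and the ideal oracle disagree on a given set in the list with probability at most $(M+2)e^{-c/6}$. If they agree on the whole list, the two executions coincide. Over all corners and parts, the probability of any disagreement is at most
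$$4M(q+1)(M+2)e^{-c/6}\le24\,qN^2e^{-c/6}\le N^{-4}.$$

**Step 3: if the filter succeeds on $F$ and there is no disagreement, then no diamond is rejected.**

Let $h$ be the function from Definition 3, and put $\bar h=\min\{1,2h/k\}$. At every corner,
$$|y_u(X,t_X)-\bar h(X)|\le N^{-3}.$$
Lemma 1(c) and 1(a), applied with $\delta'$ in place of $\delta$, give
$$\bar h(U)-\bar h(A)\le\frac{1+\delta'}{1-\delta'}\big(\bar h(B)-\bar h(I)\big).$$
This implies (T1).

If $t=0$, then (7) gives $F(A)\le13Rc+3\mu k$. By (6),
$$\bar h(A)\le D\,(26c/\Delta+6\mu)\le1/5,$$
which implies (T2). If $t=T-1$, then $h(I)\ge F(I)\ge k/2$ by (7), which implies (T3).

Together, the three steps show that the filter succeeds on the random objective $F$ with probability at most $(1-2/R^2)^M+N^{-4}$. The same bound must hold for some fixed $F$. ∎

### B.5 Completing the proofs

*Proof of Theorem 3.* Any weak filter with positive success probability has $D\ge1$. We have $R=\Theta(\log^2N/\delta)$ and $c=\Theta(\log(qN))$.

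Suppose (4) fails, with $C$ sufficiently large. Then $\sqrt{N/(32Rc)}\ge520D$, and (6) holds with $M=1$. Proposition 1 bounds the success probability by
$$1-2/R^2+N^{-4}<1-N^{-2},$$
a contradiction.

Suppose instead that (5) fails. Then $\sqrt{N/(64R^3c)}\ge520D$. In particular $R^2\le N$, and (6) holds with $M=R^2$. The success probability is then at most $e^{-2}+N^{-4}<1/2$, again a contradiction. ∎

*Proof of Corollary 2.* Suppose (4) fails, and take $M=1$. Steps 1 and 2 apply to any $q$-query algorithm.

The output on $F$ is non-decreasing and submodular except with probability $N^{-2}$. The ideal oracles are exactly submodular members of $\mathcal F(N,\delta,\alpha)$. So the accuracy guarantee holds on all four of them except with probability $4N^{-2}$.

Suppose these events hold and there is no disagreement. The four answers are then non-negative, and (T1) follows because truncation from above preserves submodularity of a non-decreasing function. Conditions (T2) and (T3) follow from (6) and (7), as in Step 3.

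The diamond is therefore rejected with probability at most $5N^{-2}+N^{-4}<2/R^2$. This contradicts Step 1. ∎
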